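# Exact Variance Stabilization of Poisson and Poisson–Gaussian Measurements, with Application to Sparse Compressive Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The VST-2 estimator of Rajwade and Gurumoorthy for Poisson compressed sensing is only approximately pivotal, because the square root of a count has only approximately constant variance. No function of the count alone has constant non-zero variance at all intensities. We show that one random bit removes this obstruction. The transform $2\sqrt{y+9/16}\pm\sqrt{w_y}$, with a fair sign and explicit weights $w_y$, has variance exactly one at every intensity, including zero. It preserves the order of the counts, and no smaller shift than $9/16$ works. For Poisson–Gaussian data the bit is unnecessary: any positive read noise admits a smooth deterministic transform of variance exactly one, which can be chosen strictly increasing when the read noise is small. With neither source of randomness, the best possible error at intensity $\lambda$ is $e^{-\Theta(\lambda)}$, whereas the classical transforms have polynomial error. These results give a convex counterpart of VST-2 whose gradient has zero mean and the same covariance for all non-negative signals.

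*Keywords:* Variance stabilization transform, Poisson noise, Poisson–Gaussian noise, Dither, Pivotal estimator, Compressed sensing

## 1. Introduction

Compressed sensing recovers a signal $\boldsymbol x=\boldsymbol{\Psi\theta}\in\mathbb R^m$ from $N\ll m$ measurements, where $\boldsymbol\Psi$ is orthonormal and $\boldsymbol\theta$ is sparse. In optical systems the signal is non-negative and the measurements are independent counts $y_i\sim\text{Poisson}(\boldsymbol{A^i\theta})$, where $\boldsymbol{A^i}$ is row $i$ of $\boldsymbol A\triangleq\boldsymbol{\Phi\Psi}$. The usual flux-preserving matrix $\boldsymbol\Phi$ has entries in $\{0,1/N\}$ [2]. The noise level depends on the signal, and so does the right regularization parameter for most estimators.

Rajwade and Gurumoorthy [1] address this with their estimator VST-2. Its data fidelity for a count $y$ and a predicted intensity $\lambda$ is
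$$(\sqrt y-\sqrt\lambda)^2(2\sqrt\lambda+\sqrt y)=2\lambda^{3/2}-3\lambda\sqrt y+y^{3/2}.$$
Up to a factor and a term free of $\boldsymbol\theta$, the total fidelity therefore has the form
$$L(\boldsymbol\theta)=\sum_{i=1}^N\big[G(\boldsymbol{A^i\theta})-T_i\,\boldsymbol{A^i\theta}\big],\tag{1}$$
with $T_i=2\sqrt{y_i}$ and $G'(\lambda)=2\sqrt\lambda$.

This form has two useful features. The Hessian does not involve the data, and the gradient has covariance $\boldsymbol A^T\mathrm{diag}(\mathrm{Var}\,T_i)\boldsymbol A$. At high counts $\mathrm{Var}(2\sqrt y)\approx1$, which is why VST-2 is approximately pivotal. However, this variance is $0$ at $\lambda=0$ and about $1.61$ at $\lambda=1$.

**Problem statement:** Can the approximation be removed while keeping the form (1)? Centering is achieved by taking $G'(\lambda)=E_\lambda T$. The real question is whether a measurement can be transformed, without knowledge of $\lambda$, into a variable whose variance is *exactly* one and whose mean still grows like $2\sqrt\lambda$. A function of $y$ alone cannot do this, since its variance vanishes at $\lambda=0$.

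**Contributions:**

1. We give an explicit, order-preserving, exact stabilizer that uses one random bit, and we find all shifts of the square root that admit an exact stabilizer.
2. We prove that Poisson–Gaussian data have smooth deterministic exact stabilizers.
3. For functions of the count alone, we show that the optimal error is exponential in $\lambda$.
4. We obtain an estimator of the form (1) that is exactly pivotal in mean and covariance, and asymptotically pivotal in law, uniformly over all signals.

Sec. 2 states the results, and Sec. 2.4 relates them to earlier work. Sec. 3 gives numerical values and Sec. 4 concludes. All proofs are in the supplemental material following the references. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $y$ | Poisson count with mean $\lambda\ge0$ |
| $z=y+\sigma\xi$ | Poisson–Gaussian measurement, with $\xi\sim\mathcal N(0,1)$ independent of $y$ and $\sigma$ known |
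| $T$, $g(\lambda)$ | Transformed measurement and its mean $E_\lambda T$ |
| $I$ | Signal intensity $\lVert\boldsymbol x\rVert_1$ |
| $\bar{\boldsymbol A}$, $\bar{\boldsymbol A}_j$ | $\boldsymbol A$ without its first column, and column $j$ of this matrix |

*Table 1: Glossary of symbols.*

## 2. Theory

### 2.1. The Transform and the Estimator

For a shift $c\ge0$ and integers $k\ge0$, define
$$f_k\triangleq2\sqrt{k+c},\qquad D_{j,k}\triangleq\sum_{i=0}^j(-1)^i\binom ji f_{k-i},\qquad w_k\triangleq1+\sum_{j=1}^k(-1)^j\binom kjD_{j,k}^2 .$$
Let $\varepsilon$ be a fair random sign, independent of $y$. Provided all $w_k$ are non-negative, set
$$T\triangleq f_y+\varepsilon\sqrt{w_y}.\tag{2}$$

For the estimator, apply (2) with $c=9/16$ to each $y_i$, using independent signs. Take $L$ as in (1) with $G(\lambda)=\int_0^\lambda g$, and define
$$\text{VST-3}:\quad\boldsymbol\theta^*\in\operatorname*{argmin}_{\boldsymbol\theta}\ L(\boldsymbol\theta)+\rho\|\boldsymbol\theta\|_1\quad\text{s.t. }\boldsymbol{\Psi\theta}\succeq\boldsymbol0,\ \|\boldsymbol{\Psi\theta}\|_1=I.\tag{3}$$
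The constraints are those of [1]. We assume that the first column of $\boldsymbol\Psi$ is constant, as for the DCT and Haar bases. The constraints then fix $\theta_1$.

### 2.2. Theoretical Guarantees: Preliminaries

**Definition D1:** A *transform* is a real random variable $T$ whose conditional law given $y$ does not depend on $\lambda$, and which has $E_\lambda T^2<\infty$ for all $\lambda$. It is an *exact stabilizer* if $\mathrm{Var}_\lambda T=1$ for all $\lambda\ge0$. ■

We use the following known results.

**Theorem T1** (Schauder–Tychonoff [18]): A continuous map of a non-empty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. ■

**Theorem T2:** (a) (Two-constants theorem [19].) Let $u$ be holomorphic on a bounded domain and continuous on its closure, with $|u|\le M$. Suppose $|u|\le\epsilon$ on a boundary set of harmonic measure $a$ seen from $\zeta_0$. Then $|u(\zeta_0)|\le\epsilon^aM^{1-a}$.

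(b) ([20, Ch. 5].) An entire function $u\not\equiv0$ of exponential type at most $\tau$ satisfies $\limsup_{\lambda\to+\infty}\lambda^{-1}\log|u(\lambda)|\ge-\tau$. ■

**Theorem T3** ([21, Prop. 2.1]): Let $X_1,\dots,X_N\in\mathbb R^p$ be independent and centered, with $N\ge4$ and $p\ge3$. Suppose that, for some $B\ge1$, all $i,j$ and $k=1,2$,
$$\tfrac1N\textstyle\sum_iEX_{ij}^2\ge1,\qquad\tfrac1N\sum_iE|X_{ij}|^{2+k}\le B^k,\qquad Ee^{|X_{ij}|/B}\le2.$$
Then $\sum_iX_i$ and the centered Gaussian vector with the same covariance assign to every hyperrectangle probabilities that differ by at most $C(B^2\log^7(pN)/N)^{1/6}$, where $C$ is absolute. ■

### 2.3. Theoretical Guarantees for the Transforms and the Estimator

#### 2.3.1. Stabilization with One Random Bit

**Theorem 1:** An exact stabilizer with $E[T\mid y]=2\sqrt{y+c}$ exists if and only if $c\ge9/16$. In that case $w_k\ge0$ for all $k$, and (2) is one. For $c=9/16$:

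(a) $w_0=1$, and $w_k\le1/(4k)$ for $k\ge1$.

(b) The order of the counts is preserved: $f_{k-1}+\sqrt{w_{k-1}}\le f_k-\sqrt{w_k}$ for all $k\ge1$.

(c) $g'(\lambda)\ge(\lambda+17/16)^{-1/2}$ for all $\lambda\ge0$, while every exact stabilizer has $|g'(\lambda)|\le\lambda^{-1/2}$. ■

The slope $g'$ is the curvature of the fidelity term. Part (c) says that it is optimal up to a shift of about one photon.

#### 2.3.2. Stabilization with Read Noise

A detector with Gaussian read noise supplies enough randomness of its own.

**Theorem 2:** For every $\sigma>0$ there is an infinitely differentiable $F:\mathbb R\to\mathbb R$ such that
$$\mathrm{Var}_\lambda F(y+\sigma\xi)=1\qquad\text{for all }\lambda\ge0 .$$
It satisfies $F(z)=2\sqrt z+O(z^{-1/2})$ as $z\to+\infty$, and its mean satisfies $g'(\lambda)\ge0.84\,(\lambda+3\sigma^2+4)^{-1/2}$. There is an absolute constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, one can also have $F'>0$ everywhere. ■

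#### 2.3.3. Stabilization without Randomness

**Theorem 3:** (a) There is a strictly increasing $F:\mathbb Z_{\ge0}\to\mathbb R$ with $F(k)=2\sqrt k+O(k^{-1/2})$ and
$$|\mathrm{Var}_\lambda F(y)-1|\le e^{-(1-o(1))\lambda}\qquad(\lambda\to\infty).$$

(b) There is an absolute constant $C$ such that every transform of the form $F(y)$ satisfies, for all $\lambda_0\ge1$,
$$\max_{\lambda_0\le\lambda\le2\lambda_0}|\mathrm{Var}_\lambda F(y)-1|\ge e^{-C\lambda_0}.$$
Moreover, $\limsup_{\lambda\to\infty}\lambda^{-1}\log|\mathrm{Var}_\lambda F(y)-1|\ge-4$. ■

Thus the least intensity above which a deterministic transform can stabilize to accuracy $\epsilon$ is $\Theta(\log(1/\epsilon))$. For the Anscombe transform this intensity is $\Theta(\epsilon^{-1/2})$.

#### 2.3.4. Analysis of VST-3

Exactness cannot be extended from two moments to the whole law of the residual.

**Lemma 4:** If $T$ is a transform and the law of $T-g(\lambda)$ does not depend on $\lambda$, then $g$ is constant. ■

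Two moments nevertheless suffice for calibration, because the gradient of (1) is a sum of $N$ independent terms.

**Theorem 5:** Let $N,m\ge4$, fix $\boldsymbol\Phi$ with entries in $\{0,1/N\}$, and let $\boldsymbol x=\boldsymbol{\Psi\theta}$ be any non-negative signal. Problem (3) is convex, and the following hold with absolute constants $C_0,C$.

(a) $\nabla L(\boldsymbol\theta)$ has mean zero and covariance $\boldsymbol A^T\boldsymbol A$.

(b) Let $\boldsymbol S$ be $\nabla L(\boldsymbol\theta)$ without its first entry, and let $\boldsymbol\xi$ be a standard Gaussian vector. Suppose $\bar{\boldsymbol A}$ has no zero column, and put $K\triangleq\max_{i,j}\sqrt N|\bar A_{ij}|/\|\bar{\boldsymbol A}_j\|_2$. Then
$$\sup_t\big|P(\|\boldsymbol S\|_\infty\le t)-P(\|\bar{\boldsymbol A}^T\boldsymbol\xi\|_\infty\le t)\big|\le C\Big(\frac{K^2\log^7(mN)}N\Big)^{1/6}.$$

(c) Let $I>0$, and let the support $J$ of $(\theta_2,\dots,\theta_m)$ have at most $s$ elements. Suppose $\|\bar{\boldsymbol A}_j\|_2^2\le1/N$ for all $j$. Suppose also that, for some $\gamma>0$, we have $N\|\bar{\boldsymbol A}\boldsymbol\Delta\|_2^2\ge\gamma\|\boldsymbol\Delta\|_2^2$ whenever $\|\boldsymbol\Delta_{J^c}\|_1\le3\|\boldsymbol\Delta_J\|_1$. Take $\rho=C_0\sqrt{(\log m)/N}$. Then, with probability at least $1-2/m$,
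$$\frac{\|\boldsymbol\theta^*-\boldsymbol\theta\|_2^2}{I^2}\le\frac{Cs\log m}{\gamma^2I}\Big(1+\frac NI\Big).\quad■$$

### 2.4. Discussion and Comparisons with Previous Work

1. *Classical transforms:* The theory going back to Curtiss [3] is asymptotic. Anscombe's $2\sqrt{y+3/8}$ has variance $1+O(\lambda^{-2})$ [4]. Refinements appear in [5, 6], and Foi [7] optimizes transforms numerically. To our knowledge, all previously proved rates are polynomial, and no lower bound like Theorem 3(b) was known.

2. *Poisson–Gaussian noise:* The generalized Anscombe transform [8, 9] is also approximate. Theorem 2 shows that the impossibility of exact deterministic stabilization is special to $\sigma=0$.

3. *Added noise:* Jittering a count before taking its root is standard in asymptotic equivalence theory [10]. Borges, Vieira and Foi [11] inject noise in the stabilized range to simulate noisier acquisitions with the correct mean and variance. These are the closest ideas we know, and neither produces a transform of constant variance.

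4. *Borrowed and new ingredients:* The quantity $1-w_y$ is the unbiased estimator of $\mathrm{Var}_\lambda f_y$. Estimators of this kind are classical; see [12] for a recent use. The new fact is that this one never exceeds $1$ precisely when $c\ge9/16$. Replacing a coin by the fine structure of a continuous observation is the purification idea of Dvoretzky, Wald and Wolfowitz [13]. Their theorem concerns finitely many distributions, whereas Theorem 2 needs infinitely many, together with smoothness.

5. *Standardized residuals:* Pearson residuals have unit variance, and randomized quantile residuals [14] are exactly Gaussian. Both depend on the unknown $\lambda$. They therefore cannot be computed once from the data, and they do not give a fidelity of the form (1).

6. *Recovery rate:* For $I\ge N$, Theorem 5(c) gives $s\log m/I$, against $s(\log m)^2/I$ in [1]. This rate is known for other estimators [15, 16], and our derivation follows [17]. The new part of Theorem 5 is the calibration in (a) and (b), which holds down to $I=0$. It lets one find the quantiles of $\|\boldsymbol S\|_\infty$ by simulating Gaussian noise, without training signals.

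## 3. Numerical Results

For $c=9/16$ we have $f_k=\frac12\sqrt{16k+9}$. Table 2 lists the first values, with $d_k\triangleq f_k-f_{k-1}$. The proofs use this table and the value $D_{5,5}=0.090532\ldots$

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $f_k$ | 1.5 | 2.5 | 3.2016 | 3.7749 | 4.2720 | 4.7170 | 5.1235 |
| $d_k$ | – | 1 | 0.7016 | 0.5734 | 0.4971 | 0.4450 | 0.4065 |
| $w_k$ | 1 | 0 | 0.1047 | 0.0341 | 0.0497 | 0.0269 | 0.0325 |
| $\sqrt{w_k}$ | 1 | 0 | 0.324 | 0.185 | 0.223 | 0.164 | 0.180 |

*Table 2: The exact stabilizer (2) for $c=9/16$.*

For example, at $\lambda=1$ the shifted root has variance $0.6099$ and the dither contributes $0.3901$. The Anscombe transform has variance $0.717$ there. We have not run reconstruction experiments.

## 4. Conclusion

The variance of a Poisson measurement can be stabilized exactly at all intensities, using either one random bit or any amount of Gaussian read noise. Without these, the optimal error is exponentially small. The mean and covariance of the gradient in an estimator of the VST-2 type can therefore be made exactly signal-independent.

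We leave three questions open: (1) whether the transform in Theorem 2 can be increasing for every $\sigma$; (2) whether it has a closed form, since our proof uses a fixed point and does not evaluate $\sigma_0$; and (3) the best exponent for increasing transforms in Theorem 3, which lies between $1$ and $4$.

## Supplemental Material

### S1. Proof of Theorem 1

**Step 1: the variance identity.** Let $\mu(du)=\pi^{-1/2}u^{c-1}(\log\frac1u)^{-3/2}du$ on $(0,1)$. The formula $2\sqrt a=\pi^{-1/2}\int_0^\infty(1-e^{-at})t^{-3/2}dt$ gives
$$f_k=f_0+\int(1-u^k)\,d\mu,\qquad|D_{j,k}|=\int u^{k-j}(1-u)^j\,d\mu\quad(1\le j\le k).$$
In particular, each $|D_{j,k}|$ decreases in $c$. Put $p=uv$ and $q=(1-u)(1-v)$. By the binomial theorem,
$$1-w_k=\iint\big[p^k-(p-q)^k\big]\,\mu(du)\mu(dv).\tag{4}$$
Both $p$ and $p-q=u+v-1$ lie in $[-1,1]$, so the integrand has modulus at most $kq$. Also,
$$E_\lambda[p^y-(p-q)^y]=e^{-\lambda(1-uv)}-e^{-\lambda(2-u-v)}=\mathrm{Cov}_\lambda(u^y,v^y).$$
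Fubini's theorem now yields
$$\mathrm{Var}_\lambda f_y+E_\lambda w_y=1.\tag{5}$$

Hence (2) is exact whenever all $w_k\ge0$. Conversely, let $T$ be exact with $E[T\mid y]=f_y$. Then $E_\lambda\mathrm{Var}(T\mid y)=E_\lambda w_y$ for all $\lambda$. Comparing power series gives $\mathrm{Var}(T\mid y=k)=w_k$. In particular $w_1=1-d_1^2\ge0$, which is equivalent to $c\ge9/16$.

**Step 2: bounds on $w_k$.** For $k\ge2$ and $r\ge0$,
$$kr-\tbinom k2r^2-\mathbf 1_{k\text{ even}}\,r^k\ \le\ 1-(1-r)^k\ \le\ kr+\mathbf 1_{k\text{ odd}}\,r^k.$$
For $r\le1$ this follows from Taylor's theorem. For $r>1$ it follows from $kr-\binom k2r^2\le1\le kr$ and $|1-r|\le r$. Apply it in (4) with $r=q/p$, and write $B_k\triangleq|D_{k,k}|$. This gives
$$1-kd_k^2-\mathbf 1_{k\text{ odd}}B_k^2\ \le\ w_k\ \le\ 1-kd_k^2+\tbinom k2D_{2,k}^2+\mathbf 1_{k\text{ even}}B_k^2.\tag{6}$$

From now on let $c\ge9/16$, so that $d_k\le d_1\le1$. Since $4/d_k=f_k+f_{k-1}$,
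$$d_k^{-2}=k+c-\tfrac12-\tfrac1{16}d_k^2,\qquad|D_{2,k}|=\tfrac14d_kd_{k-1}(d_k+d_{k-1}).$$
Consequently
$$\frac1{k+c-\frac12}\le d_k^2\le\frac1k,\qquad1-kd_k^2=d_k^2\Big(c-\frac12-\frac{d_k^2}{16}\Big),\qquad\binom k2D_{2,k}^2\le\frac1{16}\Big(\frac1k+\frac1{k-1}\Big).\tag{7}$$

Next, $B_k=\pi^{-1/2}\int_0^1u^{c-1}(1-u)^{k-3/2}\varrho(u)^{3/2}du$, where $\varrho(u)=(1-u)/\log\frac1u=\int_0^1u^tdt$ is increasing. Under the $\mathrm{Beta}(c,k-\frac12)$ law, $\varrho^{3/2}$ and the decreasing function $1-u$ are negatively correlated. Therefore
$$\frac{B_{k+1}}{B_k}\le\frac{k-\frac12}{k-\frac12+c}\le1-\frac1{2k}\le\sqrt{\frac k{k+1}}.$$
Thus $kB_k^2\le5B_5^2<0.041$ for $k\ge5$.

**Step 3: positivity.** For $c=9/16$ and $k\ge5$, (7) gives
$$k(1-kd_k^2)\ge\tfrac{80}{81}\cdot\tfrac45\cdot\tfrac1{16}>0.049.$$
This persists for larger $c$, because $d_k$ decreases in $c$. By (6), $w_k\ge0.008/k$ for $k\ge5$.

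For $k=2,4$, (6) and (7) give $w_k>0$. For $k=1,3$, the integrand in (4) is positive, so $w_k$ is strictly increasing in $c$. At $c=9/16$ we have $w_1=0$ and $w_3>0.03$. Finally $w_0=1$. Hence all $w_k\ge0$, and
$$\inf_{k\ge0}(1+k)w_k>0\qquad\text{if }c>9/16.\tag{8}$$

**Step 4: parts (a) and (b).** Let $9/16\le c\le9/16+0.001$ and $k\ge6$. By (6) and (7), $kw_k\le0.0635+0.1375=0.201$ for odd $k$, and $kw_k\le0.242$ for even $k$. Together with Table 2, this proves (a).

For $k\ge7$ it also gives
$$\sqrt k\,(\sqrt{w_{k-1}}+\sqrt{w_k})\le0.492\sqrt{7/6}+0.449<0.981,$$
while $\sqrt k\,d_k>0.995$ by (7). For $2\le k\le6$ and $c=9/16$, Table 2 gives $\sqrt{w_{k-1}}+\sqrt{w_k}<0.9\,d_k$. Hence, for all $c\ge9/16$ sufficiently close to $9/16$,
$$\sqrt{w_{k-1}}+\sqrt{w_k}\le0.99\,d_k\qquad(k\ge2).\tag{9}$$
For $k=1$ and $c=9/16$, (b) holds with equality.

**Step 5: part (c).** By (7) and Jensen's inequality,
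$$g'(\lambda)=E_\lambda d_{y+1}\ge E_\lambda(y+17/16)^{-1/2}\ge(\lambda+17/16)^{-1/2}.$$
For any transform and $\lambda>0$, we have $g'(\lambda)=\mathrm{Cov}_\lambda(T,y)/\lambda$. The Cauchy–Schwarz inequality gives the upper bound. ■

### S2. An Analytic Variance Identity

Theorems 2 and 3 need a version of (5) with analytic ingredients. Fix $\sigma\ge0$ and $b>0$. Let $\nu(dt)=\pi^{-1/2}t^{-3/2}e^{-bt}dt$ on $(0,\frac14]$, and set
$$\ell(t)=-\log(1-t),\qquad\psi_z(t)=z\ell(t)+\tfrac12\sigma^2\ell(t)^2.$$
For $z=y+\sigma\xi$ we have $E_\lambda e^{-\psi_z(t)}=e^{-\lambda t}$. Define
$$F_0(z)=\int(1-e^{-\psi_z(t)})\,\nu(dt),$$
$$W(z)=1-\iint\big[e^{-\psi_z(t)-\psi_z(t')}-e^{-\psi_z(t+t')}\big]\nu(dt)\nu(dt').$$
The bracket equals $\Lambda\int_0^1e^{-\psi_z(t+t')+\eta\Lambda}d\eta$, where
$$\Lambda=\psi_z(t+t')-\psi_z(t)-\psi_z(t')=\int_0^t\!\!\int_0^{t'}\frac{z+\sigma^2(1+\ell(a+a'))}{(1-a-a')^2}\,da'\,da .$$
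The bracket is therefore $O(tt'e^{C|z|})$. So $F_0$ and $W$ are entire, and they and their first derivatives are $O(e^{C|z|})$. The mean of the bracket is $\mathrm{Cov}_\lambda(e^{-\psi_z(t)},e^{-\psi_z(t')})$. Fubini's theorem gives
$$\mathrm{Var}_\lambda F_0(z)+E_\lambda W(z)=1,\qquad\frac d{d\lambda}E_\lambda F_0(z)=\frac{\mathrm{erf}(\frac12\sqrt{\lambda+b})}{\sqrt{\lambda+b}}.\tag{10}$$

**Lemma S1:** (i) If $b=4+3\sigma^2$, then $W(z)\ge1/(1+\max(z+2\sigma^2,0))$ for all real $z$.

(ii) For any $b>0$ and $\vartheta<\pi/2$, as $z\to\infty$ with $|\arg z|\le\vartheta$,
$$F_0'(z)=z^{-1/2}+O(|z|^{-3/2}),\qquad W(z)=\frac{b-\sigma^2-\frac18}z+O(|z|^{-2}),\qquad W'(z)=O(|z|^{-2}).$$

*Proof.* (i) The bracket is at most $\Lambda e^{-\psi_z(t)-\psi_z(t')}$. Put $X=z+2\sigma^2$, and note that $t\le\ell(t)\le3t/2<1$ on $[0,\frac12]$. If $X\le0$, then $\Lambda\le0$ and so $W\ge1$. If $X>0$, then $\Lambda\le Xtt'e^{3(t+t')}$ and $\psi_z(t)\ge(X-3\sigma^2)t$. Hence
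$$1-W(z)\le X\Big(\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-(X+1)t}dt\Big)^2=\frac X{X+1}.$$

(ii) The first estimate is Watson's lemma for $F_0'=\int\ell\,e^{-\psi_z}d\nu$, in the variable $\ell$.

For $W$, put $t=rv$ and $t'=r(1-v)$. Then $tt'\nu(dt)\nu(dt')$ is $e^{-br}dr$ times the arcsine law in $v$. The region $r>\frac14$ contributes an exponentially small amount. On the rest,
$$\Lambda/(tt')=z(1+r)+\sigma^2+O(|z|r^2+r),$$
$$zr-\psi_z(r)+\eta\Lambda=-zr^2\big(\tfrac12-\eta v(1-v)\big)+O(|z|r^3+r^2).$$
The left side of the second line has non-positive real part, because $\ell(t)\ge t$. Its exponential can thus be expanded with a uniform quadratic remainder. The integrand for $1-W$ becomes
$$e^{-zr}\Big[z+\sigma^2+(1-b)zr-z^2r^2\big(\tfrac12-\eta v(1-v)\big)+O\big(r(1+|z|r)^3\big)\Big].$$
The average of $\eta v(1-v)$ is $1/16$. Integration in $r$ gives
$$1-W=1+\big(\sigma^2+1-b-\tfrac78\big)/z+O(|z|^{-2}).$$
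Cauchy's estimate in a slightly wider sector bounds $W'$. ■

### S3. Proof of Theorem 2

**Step 1: reduction to a fixed point.** Write $E_k$ for expectation with $z=k+\sigma\xi$. Suppose the sequences $M_k,V_k$ satisfy $\mathrm{Var}_\lambda M_y+E_\lambda V_y=1$ for all $\lambda$. By the law of total variance, it suffices to find $F$ with
$$E_kF=M_k,\qquad E_k(F-M_k)^2=V_k\qquad(k\ge0).\tag{11}$$

For $0<\delta<1$, let $\mathcal K$ be the set of pairs of sequences $(\alpha,\beta)$ with
$$|\alpha_k|\le\delta^2(1+k)^{-1/2},\qquad|\beta_k|\le\delta(1+k)^{-1}.$$
This set is convex, and compact in the product topology. Given functions $F=F_{\alpha,\beta}$ indexed by $\mathcal K$, define the errors $(\alpha',\beta')$ by
$$E_kF=M_k+\alpha_k+\alpha_k',\qquad E_k(F-M_k)^2=V_k+\beta_k+\beta_k'.$$
If $(\alpha,\beta)\mapsto-(\alpha',\beta')$ maps $\mathcal K$ continuously into itself, Theorem T1 gives a fixed point, at which (11) holds.

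In both constructions below, $F_{\alpha,\beta}(z)$ is continuous in $(\alpha,\beta)$ for each $z$, and is $O(e^{C|z|})$ uniformly on $\mathcal K$. Continuity of the map follows by dominated convergence. It remains to check that $(\alpha',\beta')\in\mathcal K$.

**Step 2: arbitrary $\sigma$.** In this step, constants $C$ depend only on $\sigma$. Take $b=4+3\sigma^2$ and
$$M_k=E_kF_0,\qquad V_k=E_k(F_0-M_k)^2+E_kW.$$
These targets are admissible by (10).

Choose an even $\chi\in C_c^\infty(\mathbb R)$ whose $2\pi$-translates sum to one. Let $h$ be the Schwartz function with Fourier transform $\chi(\tau)e^{\sigma^2\tau^2/2}$. For integers $j$,
$$Eh(j+\sigma\xi)=\frac1{2\pi}\int\chi(\tau)e^{ij\tau}d\tau=\mathbf 1_{j=0}.$$
Hence $R\alpha(z)\triangleq\sum_{k\ge0}\alpha_kh(z-k)$ satisfies $E_kR\alpha=\alpha_k$, and likewise $E_kR\beta=\beta_k$. The rapid decay of $h$ gives, on $\mathcal K$,
$$|R\alpha|+|(R\alpha)'|\le C\delta^2(1+|z|)^{-1/2},\qquad|R\beta|+|(R\beta)'|\le C\delta(1+|z|)^{-1}.$$
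By Lemma S1(i), $W+R\beta\ge W/2>0$ when $\delta$ is small. For a frequency $\omega\ge1$, define the smooth functions
$$H=\sqrt{W+R\beta},\qquad F=F_0+R\alpha+\sqrt2\,H\cos\omega z .$$

By Lemma S1, the functions $F_0'$, $H$ and $H'$ are bounded by $C(1+z)^{-1/2}$ for $z\ge0$, and by $Ce^{C|z|}$ for $z<0$. Write $z=k+t$. If $z\ge0$, then $1+k\le(1+z)(1+|t|)$. If $z<0$, then $k\le|t|$ and $|z|\le|t|$. So each of
$$F_0-M_k,\quad F_0',\quad H,\quad H',\quad\delta^{-2}R\alpha,\quad\delta^{-2}(R\alpha)'$$
has modulus at most $Ce^{C|t|}(1+k)^{-1/2}$ at $k+t$. For the first of these, integrate the bound on $F_0'$.

Expanding $F$ and $(F-M_k)^2$ gives $\alpha_k'=\sqrt2E_k[H\cos\omega z]$ and
$$\beta_k'=E_k\big[2(F_0-M_k)R\alpha+(R\alpha)^2+2\sqrt2(F_0-M_k+R\alpha)H\cos\omega z+H^2\cos2\omega z\big].$$
Integrate each oscillating term by parts once against the Gaussian density. We obtain
$$|\alpha_k'|\le C\omega^{-1}(1+k)^{-1/2},\qquad|\beta_k'|\le C(\delta^2+\omega^{-1})(1+k)^{-1}.$$
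Choosing first $\delta$ small and then $\omega$ large gives $(\alpha',\beta')\in\mathcal K$.

At the fixed point, $F$ has the same mean as $F_0$. The bound on $g'$ follows from (10) and $\mathrm{erf}(1)>0.84$. By Lemma S1(ii), subtracting a constant gives $F(z)=2\sqrt z+O(z^{-1/2})$.

**Step 3: an increasing transform for small $\sigma$.** In this step, constants do not depend on $\sigma$. Fix $c>9/16$ so close to $9/16$ that (9) holds, $d_1>0.9$ and $\sqrt{w_1}<0.2$. Take $M_k=f_k$ and $V_k=w_k$, which are admissible by (5).

Choose bounded smooth functions $\phi_0,\phi_1$ with positive derivatives such that
$$E\phi_i(\xi)=0,\qquad E\phi_i(\xi)^2=1,\qquad\sup\phi_0<\tfrac12,\qquad\sup|\phi_1|<1.005.$$
Standardizing $\tanh(n(\xi+2))$ and $\tanh(n\xi)$ for large $n$ gives such functions. Put $\phi_k=\phi_1$ for $k\ge1$, and
$$P_k(z)=f_k+\alpha_k+\sqrt{w_k+\beta_k}\ \phi_k\big((z-k)/\sigma\big).$$
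By (7), (8) and (9), we can fix $\delta$ so small that, throughout $\mathcal K$, we have $w_k+\beta_k>0$ and $\sup P_k<\inf P_{k+1}$ for all $k\ge0$.

Let $\kappa$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Set $F=P_0$ on $(-\infty,0]$, and
$$F(z)=(1-\kappa(z-k))P_k(z)+\kappa(z-k)P_{k+1}(z)\qquad\text{on }[k,k+1].$$
Then $F$ is smooth, and $F'=\kappa'(P_{k+1}-P_k)+(1-\kappa)P_k'+\kappa P_{k+1}'>0$.

We have $E_kP_k=f_k+\alpha_k$ and $E_k(P_k-f_k)^2=w_k+\beta_k+\alpha_k^2$. At $k+t$, the functions $F$ and $P_k$ agree if $|t|\le\frac14$. For every $t$, both lie within $C(1+|t|)(1+k)^{-1/2}$ of $f_k$. Put $\epsilon_\sigma=E[(1+|\sigma\xi|)^2\mathbf 1_{|\sigma\xi|>1/4}]$. It follows that
$$|\alpha_k'|\le C\epsilon_\sigma(1+k)^{-1/2},\qquad|\beta_k'|\le(\delta^4+C\epsilon_\sigma)(1+k)^{-1}.$$
Since $\epsilon_\sigma\to0$ as $\sigma\to0$, we have $(\alpha',\beta')\in\mathcal K$ for all small $\sigma$.

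The resulting $F$ is $2\sqrt z+O(z^{-1/2})$ by construction. As in Step 5 of Sec. S1, its mean satisfies $g'(\lambda)\ge(\lambda+c+\frac12)^{-1/2}$, which is stronger than required. ■

### S4. Proof of Theorem 3

(a) The idea is to let the parity of the count replace the random sign. Take $\sigma=0$ and $b=\frac14$ in Sec. S2. By Lemma S1(ii), $H\triangleq\sqrt W$ is holomorphic for large $|z|$ in each sector $|\arg z|\le\vartheta<\pi/2$, and $H(z)\sim(8z)^{-1/2}$ there. For a large $k_0$, define
$$F(k)=F_0(k)+(-1)^kH(k)\qquad(k\ge k_0).$$
The increments are at least $(1-2/\sqrt8-o(1))k^{-1/2}>0$. Extend $F$ to $k<k_0$ in any strictly increasing way. After subtracting a constant, which does not affect the variance, $F(k)=2\sqrt k+O(k^{-1/2})$.

Write $\langle Q\rangle=e^{-\lambda}\sum_{k\ge k_0}Q(k)(-\lambda)^k/k!$. Before that subtraction,
$$E_\lambda F=E_\lambda F_0+\langle H\rangle+O(\lambda^{k_0}e^{-\lambda}),$$
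$$E_\lambda F^2=E_\lambda F_0^2+E_\lambda W+2\langle F_0H\rangle+O(\lambda^{k_0}e^{-\lambda}).$$
In view of (10) and $E_\lambda F_0=O(\sqrt\lambda)$, it suffices to prove $|\langle Q\rangle|\le e^{-(1-o(1))\lambda}$ for $Q=H$ and $Q=F_0H$. Both are holomorphic and bounded for large $|z|$ in each sector.

We use Lindelöf's summation method. Fix $\vartheta\in(\pi/4,\pi/2)$ and a large integer $k_1\geq k_0$. The residue of $\Gamma(-\zeta)Q(\zeta)\lambda^\zeta$ at $\zeta=k$ is $-Q(k)(-\lambda)^k/k!$. The reflection formula and Stirling's formula give
$$|\Gamma(-\zeta)\lambda^\zeta|\le C\,(e\lambda/|\zeta|)^{\mathrm{Re}\,\zeta}\,e^{-\pi|\mathrm{Im}\,\zeta|/2}$$
for $\mathrm{Re}\,\zeta\ge1$ at distance at least $\frac12$ from the integers. So integrals across the sector along $\mathrm{Re}\,\zeta=n+\frac12$ vanish as $n\to\infty$. The sum over $k\ge k_1$ is therefore a contour integral along the boundary of $\{|\arg\zeta|\le\vartheta,\ \mathrm{Re}\,\zeta\ge k_1-\frac12\}$.

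The vertical segment and the terms with $k<k_1$ contribute $O(\lambda^{k_1})$. On the two rays, the inequality $|\zeta|\log(e\lambda/|\zeta|)\le\lambda$ gives $(e\lambda/|\zeta|)^{\mathrm{Re}\,\zeta}\le e^{\lambda\cos\vartheta}$, and the remaining factor is integrable. Hence $\langle Q\rangle=O(e^{-(1-\cos\vartheta)\lambda})$. Since $\vartheta$ can be arbitrarily close to $\pi/2$, (a) follows.

(b) Let $V(\lambda)=\mathrm{Var}_\lambda F(y)$. Then
$$e^{2\lambda}V(\lambda)=\frac12\sum_{j,k}\frac{(F(j)-F(k))^2}{j!\,k!}\lambda^{j+k}.$$
This series converges everywhere, and has non-negative coefficients and no constant term. So $V$ is entire, $V(0)=0$, and $|e^{2\zeta}V(\zeta)|\le e^{2r}V(r)$ for $|\zeta|\le r$.

Let $\epsilon=\max_{[\lambda_0,2\lambda_0]}|V-1|$. We may assume $\epsilon\le1$. Then $|V(\zeta)-1|\le3e^{8\lambda_0}$ for $|\zeta|\le2\lambda_0$. Apply Theorem T2(a) to this disc slit along $[\lambda_0,2\lambda_0]$. By scale invariance, the harmonic measure $a>0$ of the slit seen from $0$ is an absolute constant. Thus
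$$1=|V(0)-1|\le\epsilon^a(3e^{8\lambda_0})^{1-a},$$
which gives $\epsilon\ge e^{-C\lambda_0}$.

The last claim is immediate if $V$ is unbounded on $[0,\infty)$. Otherwise $e^{2\zeta}(V(\zeta)-1)$ has exponential type at most $2$ and equals $-1$ at the origin. Theorem T2(b) completes the proof. ■

### S5. Proof of Lemma 4

The function $g$ is entire and real on the real axis. Let $\varphi$ be the common characteristic function of $T-g(\lambda)$, and choose $\tau>0$ with $\varphi(\pm\tau)\ne0$. The identity
$$\varphi(\pm\tau)e^{\pm i\tau g(\zeta)}=e^{-\zeta}\sum_kE[e^{\pm i\tau T}\mid y=k]\,\frac{\zeta^k}{k!}$$
holds for $\zeta\ge0$, and hence on all of $\mathbb C$. It gives $\tau|\mathrm{Im}\,g(\zeta)|\le|\zeta|-\mathrm{Re}\,\zeta+C$.

So $\mathrm{Im}\,g$ is a harmonic function of at most linear growth that vanishes on the real axis. It therefore equals $\beta\,\mathrm{Im}\,\zeta$ for some real $\beta$. At $\zeta=t^2+it$ the bound implies $\tau|\beta t|\le\frac12+C$. Hence $\beta=0$, and $g$ is constant. ■

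### S6. Proof of Theorem 5

Convexity follows from $g'>0$. We have $\nabla L(\boldsymbol\theta)=\boldsymbol A^T\boldsymbol e$, where the residuals $e_i=g(\boldsymbol{A^i\theta})-T_i$ are independent and centered. They have variance one by Theorem 1, which proves (a).

The Chernoff bound and the inequality $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$ give $P(|\sqrt y-\sqrt\lambda|\ge t)\le2e^{-t^2}$. Also $|T-2\sqrt{\lambda+c}|\le2|\sqrt y-\sqrt\lambda|+1$. So the $e_i$ are sub-Gaussian with an absolute constant.

For (b), apply Theorem T3 to $X_{ij}=\sqrt N\bar A_{ij}e_i/\|\bar{\boldsymbol A}_j\|_2$. Its hypotheses hold with $B=CK$, and $\{\|\boldsymbol S\|_\infty\le t\}$ is a hyperrectangle event for $\sum_iX_i$.

For (c), sub-Gaussianity and a union bound give $\|\boldsymbol S\|_\infty\le\rho/2$ with probability at least $1-2/m$, provided $C_0$ is large enough. The first entry of $\boldsymbol\theta^*-\boldsymbol\theta$ vanishes; let $\boldsymbol\Delta$ denote the remaining entries. All feasible points have predicted intensities in $[0,I/N]$. On the above event, Theorem 1(c) and the optimality of $\boldsymbol\theta^*$ give
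$$\frac{\|\bar{\boldsymbol A}\boldsymbol\Delta\|_2^2}{2\sqrt{I/N+17/16}}\le L(\boldsymbol\theta^*)-L(\boldsymbol\theta)-\boldsymbol S^T\boldsymbol\Delta\le\frac\rho2\big(3\|\boldsymbol\Delta_J\|_1-\|\boldsymbol\Delta_{J^c}\|_1\big).$$
Hence $\|\boldsymbol\Delta_{J^c}\|_1\le3\|\boldsymbol\Delta_J\|_1$, and the hypothesis involving $\gamma$ applies. Using $\|\boldsymbol\Delta_J\|_1\le\sqrt s\|\boldsymbol\Delta\|_2$, we obtain
$$\|\boldsymbol\Delta\|_2^2\le\frac{9\rho^2sN^2}{\gamma^2}\Big(\frac IN+\frac{17}{16}\Big)=\frac{9C_0^2\,s\log m}{\gamma^2}\Big(I+\frac{17N}{16}\Big).\quad■$$
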